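# On What the Averages Reveal in Federated Q-Learning across Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous federated Q-learning, $K$ agents sample from their own transition kernels and average their Q-tables every $E$ iterations. We ask what an observer of these averages can learn about the individual kernels. We consider kernels in which every state has at least two possible successors, the same ones under all actions. For almost every stepsize, discount factor and reward, there are three regimes. With $E=1$, the observer learns all rows of all kernels, but nothing about which rows belong together. With $E=2$, it learns every positive kernel, yet some connected kernels stay hidden. With $E\ge3$, it learns exactly the connected components of the kernels, and hence every connected environment in full. This holds for every $K$ and survives Gaussian noise of any variance.

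We then turn to runs of finite length. Noise at the level of the sampling error conceals which rows belong together when $K(E-1)$ is below a threshold, and can fail to do so above it. For a fixed table size and discount factor, this threshold agrees, up to logarithms, with the known threshold for linear speed-up.

## 1 Introduction

Federated reinforcement learning lets agents train a common policy while keeping their trajectories to themselves. Often the sensitive object is the environment itself, such as a floor plan or a road network. Secure aggregation (Bonawitz et al., 2017) ensures that only the average of the agents' tables is released. One might therefore expect a run to disclose only the average environment.

Wang, Yang and Su (2025) analyzed federated Q-learning with heterogeneous kernels. They proved a linear speed-up for $K(E-1)\le\tilde O\big((\kappa\epsilon)^{-1}(1-\gamma)^{-2}\big)$, where $\kappa$ measures heterogeneity, $\epsilon$ is the target accuracy and $\gamma$ is the discount factor. For $E\ge2$, they also proved an $\Omega(E/T)$ lower bound on the error after $T$ iterations, using the left-hand pair of kernels below:

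$$
\begin{bmatrix}1&0\\0&1\end{bmatrix},\ \begin{bmatrix}0&1\\1&0\end{bmatrix}
\qquad\text{versus}\qquad
\begin{bmatrix}1&0\\1&0\end{bmatrix},\ \begin{bmatrix}0&1\\0&1\end{bmatrix}.
$$

Exchanging the second rows gives the right-hand pair. For that pair, averaging commutes with taking powers. The residual in their error recursion therefore vanishes, and convergence is geometric. So the slowdown depends on *which agent holds which row*, and the averages must carry some of this information. How much of it do they carry, and when does it become visible?

**Contributions.**

- We determine exactly what an infinite run reveals for $E=1$ and for every $E\ge3$ (Theorem 1). Three local steps expose every connected environment in our class, further steps expose nothing more, and two steps are not always enough. The kernels need no rank, separation or genericity condition.
- We bound the information that a finite run reveals about the assignment of rows to agents (Theorem 2). The bound uses noise small enough to preserve the known convergence rate, and it vanishes below the linear speed-up threshold.
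- We show that this threshold is sharp in the worst case, up to logarithms (Theorem 3).

## 2 Related Work

**Federated Reinforcement Learning.** Jin et al. (2022) studied federated Q-learning with the averaged environment as its target. Woo et al. (2023) and Salgia and Chi (2024) studied sample and communication complexity under a common kernel. These works and Wang et al. (2025) concern accuracy and cost. Pan et al. (2019) showed experimentally that a single agent's trained policy can reveal its floor plan.

**Leakage under Secure Aggregation.** Lam et al. (2021) and So et al. (2021) recover individual updates by exploiting changes in the set of participants. Pasquini et al. (2022) use a server that sends different models to different clients. Elkordy et al. (2023) bound the leakage of one-step federated SGD with identically distributed data. They also observe experimentally that more local epochs leak more, which is the closest precedent we know for our question. In our setting, the observer is passive and every agent takes part in every round.

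**Technical comparisons.** Factoring a generating polynomial to decompose a sum of independent variables is classical; see Bausch and Cubitt (2016) and Klich (2026). It is also standard that the factors of a multilinear polynomial use disjoint variables (Shpilka and Volkovich, 2010). Our contribution is to extract such a polynomial from the nonlinear Q-learning iteration and to identify its factors. Gupta et al. (2016) identify mixtures of Markov chains under rank conditions, but they observe individual trajectories. To our knowledge, the identifiability of individual kernels from averaged Q-tables has not been studied.

## 3 Preliminary on Q-Learning

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $n=|\mathcal S||\mathcal A|$. We call $x=(s,a)$ a *row at $s$*. Fix rewards $R\in[0,1]^n$, a discount factor $\gamma\in(0,1)$ and a stepsize $\lambda\in(0,1)$. Write

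$$H=\frac1{1-\gamma},\qquad \rho=1-\lambda,\qquad \theta=\frac{\lambda\gamma}{\rho},\qquad \tau=\lambda(E-1).$$

An *array* $\omega=(s_j(x))$ specifies a next state for each step $j\in\{1,\dots,E\}$ and each row $x$. Starting from $q_0=Q\in[0,H]^n$, synchronous Q-learning computes

$$q_j(x)=\rho\,q_{j-1}(x)+\lambda\big(R(x)+\gamma V_{j-1}(s_j(x))\big),\qquad V_j(s)=\max_a q_j(s,a). \tag{1}$$

Set $Y(Q,\omega)=q_E$. We use three immediate facts, with distances measured in $\ell_\infty$:

- The tables remain in $[0,H]^n$, and one step moves a table by at most $\lambda H$.
- Changing the samples of one step changes that step's output by at most $\lambda H$.
- For fixed samples, each step is nonexpansive.

## 4 Federated Q-learning and Its Transcript

A *federation* is a list of kernels $P^1,\dots,P^K$ with mean $\bar P$. Its heterogeneity is $\kappa=\max_{k,x}\|P^k(\cdot\mid x)-\bar P(\cdot\mid x)\|_1$. (Wang et al. display an $\ell_\infty$ norm in this definition, but their estimates use the $\ell_1$ distance.)

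Start from $Q^{(0)}=0$. In each round, agent $k$ draws a fresh array $\omega^k$ with independent entries $s_j(x)\sim P^k(\cdot\mid x)$. Then

$$X^{(z+1)}=\frac1K\sum_{k=1}^KY(Q^{(z)},\omega^k)+\sigma\xi^{(z+1)},\qquad Q^{(z+1)}=\operatorname{clip}_{[0,H]}X^{(z+1)},$$

where the $\xi^{(z)}$ are independent standard Gaussian vectors. For $\sigma=0$ the clipping is inactive, and this is Algorithm 1 of Wang et al. (2025).

The observer knows everything except the kernels, the arrays and the noise vectors. It sees the *transcript* $X^{(1)},X^{(2)},\dots$. A run of $T$ iterations has $T/E$ rounds, which we take to be an integer.

**Shuffles.** One federation is a *shuffle* of another if it is obtained by permuting the $K$ distributions $P^k(\cdot\mid x)$ among the agents, separately for each row $x$. Shuffling preserves $\bar P$ and $\kappa$.

**Slippery kernels.** A kernel is *slippery* if, for each $s$, the support $\mathcal N(s)$ of $P(\cdot\mid s,a)$ does not depend on $a$ and has at least two elements. Supports may differ between agents. A slippery kernel defines two partitions of $\mathcal S$:

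- Its *components* are the connected components of the undirected graph joining $s$ to each $u\in\mathcal N(s)$. The kernel is *connected* if it has one component.
- Its *blocks* are the connected components of the graph joining $s$ and $s'$ whenever $\mathcal N(s)\cap\mathcal N(s')\ne\emptyset$.

The *components of a federation* form the multiset of restrictions $P^k|_B$, over all agents $k$ and all components $B$ of $P^k$. The label $k$ is discarded. The blocks of a federation are defined in the same way.

**Generic parameters.** We call $(\gamma,\lambda,R)$ *generic* if these $n+2$ numbers are algebraically independent over $\mathbb Q$. This holds almost everywhere and places no condition on the kernels.

## 5 Main Results

### 5.1 Main Identifiability Results

We first extract integer statistics from the average. Let $\pi_j$ be greedy for $q_j$, with a fixed rule for ties. Let $L_j$ be the $n\times n$ matrix whose row $x$ is the unit vector at $\big(s_j(x),\pi_{j-1}(s_j(x))\big)$. For $1\le m,i\le E$, define

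$$M_{m,i}=\sum_{i=j_1<\dots<j_m\le E}L_{j_m}\cdots L_{j_1},\qquad \Gamma_Q(\omega)=(M_{m,i})_{m,i}.$$

As $Q$ varies, only finitely many maps $\Gamma_Q$ occur.

Call $Q$ *separating* if the equation

$$\sum_{m,i}\theta^m\Delta_{m,i}\,(Q-R+\rho^{1-i}R)=0 \tag{2}$$

has no nonzero solution in integer matrices $\Delta_{m,i}$ with entries of absolute value at most $K2^E$.

**Lemma 1 (Round expansion).** *For all $Q$ and $\omega$,*

$$Y(Q,\omega)-R=\rho^E\Big[Q-R+\sum_{m,i}\theta^mM_{m,i}\,(Q-R+\rho^{1-i}R)\Big]. \tag{3}$$

*For generic parameters, almost every $Q$ is separating. If also $\sigma=0$, then every $Q^{(z)}$ with $z\ge1$ is separating.*

At a separating table, the noiseless average thus determines $\sum_k\Gamma_Q(\omega^k)$. Let $\mu_Q$ denote the law of this sum.

For generic parameters, $R(s,\cdot)$ has a unique maximizer $a_s$. Write $y_s=(s,a_s)$. Let $\mathcal U$ be the set of $Q\in[0,H]^n$ for which $a_s$ is the unique greedy action at every $s$. This set has nonempty interior.

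**Lemma 2.** *Let the parameters be generic and $\sigma\ge0$. From the infinite transcript of any slippery federation, the observer can almost surely recover $\mu_Q$ for some $Q\in\mathcal U$.*

Next we decompose $\mu_Q$. Call $e=(j,x)$ a *slot*, and fix $Q$ and a kernel $P$. Two distinct slots *interact* if there are four arrays of positive probability under $P$ such that

$$\Gamma_Q(\omega^{11})-\Gamma_Q(\omega^{10})-\Gamma_Q(\omega^{01})+\Gamma_Q(\omega^{00})\ne0.$$

Here $\omega^{10}$ changes the first slot of $\omega^{00}$, $\omega^{01}$ changes the second, and $\omega^{11}$ makes both changes. A *cluster* of $P$ is a connected component of the resulting graph on slots.

**Lemma 3 (Factorization).** *For any federation and any $Q$, the law $\mu_Q$ determines the multiset of pairs*

$$\Big(I,\ \big(P^k(\cdot\mid x)\big)_{(j,x)\in I}\Big),$$

*where $k$ ranges over the agents and $I$ over the clusters of $P^k$.*

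**Lemma 4.** *Let $P$ be slippery and $Q\in\mathcal U$.*

1. *If $E\ge2$, $x$ is a row at $s$, and $u\in\mathcal N(s)$, then $(E,x)$ interacts with $(E-1,y_u)$.*
2. *If $E\ge3$, every state $u$ has a successor $v$ such that $(E-2,y_v)$ interacts with both $(E-1,y_u)$ and $(E,y_u)$.*

Part 1 links states that share a successor. Part 2 links a state to its successors, and this is where the third local step is needed.

We say the transcript *determines* a quantity if a single measurable function of the infinite transcript equals it almost surely under every slippery federation.

**Theorem 1 (Identifiability).** *Let the parameters be generic, $K\ge1$ and $\sigma\ge0$. The following hold for slippery federations.*

1. *If $E=1$, the transcript determines the federation up to a shuffle. All shuffles have the same transcript law.*
2. *If $E=2$, the transcript determines the blocks of the federation. However, there are two federations of four connected kernels each, with no kernel in common, that have the same transcript law.*
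3. *If $E\ge3$, the transcript determines the components of the federation. Federations with the same components have the same transcript law.*

**Corollary 1.** *In this setting, the multiset $\{P^1,\dots,P^K\}$ is recovered whenever $E\ge3$ and all kernels are connected. If each kernel has a single block, then $E=2$ suffices.*

**Remark 1 (Mazes).** A positive kernel has a single block. So does a connected maze with two-way passages in which every action can slip in every direction and hitting a wall leaves the agent in place. Its graph is symmetric and has a loop, so any two cells are joined by a walk of even length. Two local steps therefore reveal every agent's maze, including its slip probabilities.

**Remark 2 (The role of sampling).** With one action and exact expectations in place of samples, the run depends on the kernels only through $\frac1K\sum_k(P^k)^j$ for $j\le E$. These moments cannot determine all the kernels when $K$ is large. The information in Theorem 1 is carried by the sampling fluctuations.

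### 5.2 On the Leakage Threshold in Runs of Finite Length

Apart from a transient term, the error bound in Theorem 1 of Wang et al. (2025) is

$$14\gamma^2H^2\lambda(E-1)\kappa+16H^2\sqrt{\tfrac\lambda K\log\tfrac{nKT}\delta}. \tag{4}$$

Up to constants and the logarithm, the ratio of the first term to the second is

$$\eta=\kappa(E-1)\sqrt{\lambda K}.$$

Their stepsize for linear speed-up is $\lambda=\tilde\Theta(K\epsilon^2(1-\gamma)^4)$. It gives $\eta=\tilde\Theta\big(K(E-1)\kappa\epsilon(1-\gamma)^2\big)$, so their threshold is $\eta=\tilde\Theta(1)$. We show that the same quantity governs leakage at the noise level

$$\sigma_0=\lambda H\sqrt{E/K}.$$

This subsection assumes neither slipperiness nor genericity.

**Theorem 2 (Concealment).** *Let $\sigma=\sigma_0$. The laws $\mathbb P,\mathbb P'$ of the $T$-iteration transcripts of a federation and any of its shuffles satisfy*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le2n\lambda T\,\big(n^2\eta^2+\lambda(E-1)\big).$$

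*If $\lambda E\le1$, then with probability at least $1-\delta$, every $Q^{(z)}$ of the run is within*

$$2H^2\sqrt{\tfrac\lambda K\log\tfrac{2nT^2}\delta}$$

*in $\ell_\infty$ of the table obtained from the same samples with $\sigma=0$.*

The cost of the noise is thus of the same order as the sampling term in (4).

**Theorem 3 (Exposure).** *Let $K$ be even and $\kappa\in(0,1]$. There are a reward and two federations, with four states, two actions and heterogeneity $\kappa$, that are shuffles of each other and have the following property. If $\sigma=\sigma_0$, $E\ge2$, $\lambda(E-1)\le1/K$ and $\lambda T\ge4$, then some test on the transcript distinguishes them with both error probabilities at most*

$$\frac{CH^2}{\gamma^4\eta^2},$$

*where $C$ is an absolute constant.*

The condition $\lambda(E-1)\le1/K$ is also among the hypotheses of (4).

**Proof Sketch.** At one state, the two actions are equally good in the averaged environment. In the first federation, they are also equally good for every agent. In the second, every agent prefers one of them. Local maximization turns these preferences into an upward drift at a preceding state. Over about $1/\lambda$ iterations, the drift is of order $\tau\kappa$ and the noise is of order $H\sqrt{\lambda/K}$. Appendix G gives the full proof.

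**Corollary 2.** *Fix $n,\gamma,K$ and $\kappa>0$. Take $\sigma=\sigma_0$ and $\lambda=4H\log^2(TK)/T$, and let $T\to\infty$.*

- *If $E=o(\sqrt T/\log^2T)$, the total variation distance between the transcripts of any two shuffles tends to $0$.*
- *If $E\log T/\sqrt T\to\infty$ and $\lambda(E-1)\le1/K$, it tends to $1$ for the pair in Theorem 3.*

This follows by substitution and Pinsker's inequality.

### 5.3 Discussion on Precision and Sample Size

Theorem 1 is an identifiability result. It gives neither an efficient attack nor a useful bound on the number of rounds.

For $\sigma=0$, its proof reads the averages exactly. For $\sigma>0$, the proof uses only empirical means of continuous statistics. In that case it needs only finitely many nonzero polynomials in $(\gamma,\lambda,R)$ not to vanish, so it also covers rational parameters outside a hypersurface.

Theorems 2 and 3 match in $K$, $E$, $\kappa$ and $\epsilon$ up to logarithms. We do not claim that they match in $n$ or $\gamma$. Theorem 2 protects only the assignment of rows to agents, and not the rows themselves.

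## References

- J. Bausch and T. Cubitt (2016). The complexity of divisibility. arXiv:1411.7380.
- K. Bonawitz et al. (2017). Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis and S. Avestimehr (2023). How much privacy does federated learning with secure aggregation guarantee? *PoPETs*. arXiv:2208.02304.
- R. Gupta, R. Kumar and S. Vassilvitskii (2016). On mixtures of Markov chains. *NeurIPS*.
- H. Jin, Y. Peng, W. Yang, S. Wang and Z. Zhang (2022). Federated reinforcement learning with environment heterogeneity. *AISTATS*.
- I. Klich (2026). On factorizing aggregate counting distributions into independent latent processes. arXiv:2607.14409.
- M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi and M. Mitzenmacher (2021). Gradient disaggregation. *ICML*. arXiv:2106.06089.
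- X. Pan, W. Wang, X. Zhang, B. Li, J. Yi and D. Song (2019). How you act tells a lot. *AAMAS*. arXiv:1904.11082.
- D. Pasquini, D. Francati and G. Ateniese (2022). Eluding secure aggregation in federated learning via model inconsistency. *CCS*.
- S. Salgia and Y. Chi (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- A. Shpilka and I. Volkovich (2010). On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*.
- J. So, R. E. Ali, B. Guler, J. Jiao and S. Avestimehr (2021). Securing secure aggregation. arXiv:2106.03328.
- M. Wang, P. Yang and L. Su (2025). On the convergence rates of federated Q-learning across heterogeneous environments. *TMLR*. arXiv:2409.03897.
- J. Woo, G. Joshi and Y. Chi (2023). The blessing of heterogeneity in federated Q-learning. *ICML*.

# Appendices

## A Proof of Lemma 1

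Set $p_j=\rho^{-j}(q_j-R)$. Equation (1) reads $q_j-R=\rho(q_{j-1}-R)+\lambda\gamma L_jq_{j-1}$, so

$$p_j=(I+\theta L_j)p_{j-1}+\theta\rho^{1-j}L_jR.$$

Unrolling this recursion and expanding the products gives (3).

Now let the parameters be generic. Then $\theta$ and $\rho$ are algebraically independent, and the entries of $R$ are linearly independent over the countable field $\mathbb F=\mathbb Q(\theta,\rho)$.

For almost every $Q$, the $2n$ entries of $Q-R$ and $R$ are linearly independent over $\mathbb F$. Equation (2) then implies $\sum_{m,i}\theta^m\rho^{1-i}\Delta_{m,i}=0$. The monomials are distinct, so every $\Delta_{m,i}$ vanishes.

Let $\sigma=0$. Induction using (3) gives $Q^{(z)}-R=B_zR$, where $B_z$ is a matrix over $\mathbb Q[\theta,\rho]$ that equals $-\rho^{zE}I$ at $\theta=0$. At $Q=Q^{(z)}$, equation (2) implies the identity of Laurent polynomials

$$\sum_{m,i}\theta^m\Delta_{m,i}(B_z+\rho^{1-i}I)=0.$$

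Suppose the solution is nonzero, and take the least $m$ for which some $\Delta_{m,i}\neq0$. The coefficient of $\theta^m$ gives $\sum_i\Delta_{m,i}(\rho^{1-i}-\rho^{zE})=0$. For $z\ge1$, the exponents $0,-1,\dots,1-E$ and $zE$ are distinct. Hence $\Delta_{m,i}=0$ for all $i$, a contradiction. ∎

## B Proof of Lemma 2

**Case $\sigma=0$.** Call a round *uniform* if, for each agent and each step, all rows at the same state draw the same successor. By slipperiness, rounds are uniform independently with a fixed positive probability.

A uniform round multiplies each difference $(Q-R)(s,a)-(Q-R)(s,a')$ by $\rho^E$. These differences are bounded, and each $R(s,\cdot)$ has a unique maximizer. A fixed number of consecutive uniform rounds therefore brings any table into $\mathcal U$. Thus $Q^{(z)}\in\mathcal U$ infinitely often, almost surely.

Order the finitely many maps $\Gamma_Q$. Take the first that occurs infinitely often among the rounds starting in $\mathcal U$. In each such round with $z\ge1$, the observer decodes $\sum_k\Gamma_Q(\omega^k)$ by Lemma 1. Given the past, this sum has law $\mu_Q$. The martingale strong law, applied to each of the finitely many maps, shows that its empirical distribution converges to $\mu_Q$.

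**Case $\sigma>0$.** Fix a separating $Q$ in the interior of $\mathcal U$. Let $\varphi$ be the characteristic function of $\frac1K\sum_kY(Q,\omega^k)$.

For each integer $l\ge1$, the Gaussian noise puts the next table within $1/l$ of $Q$ with conditional probability bounded away from zero. This therefore happens infinitely often. In a round that starts from such a table, nonexpansiveness gives

$$\Big|\mathbb E\big[e^{\mathrm i\langle t,X^{(z+1)}\rangle}\mid\text{past}\big]-e^{-\sigma^2\|t\|_2^2/2}\varphi(t)\Big|\le\|t\|_1/l.$$

Average over these rounds, apply the martingale strong law, and let $l\to\infty$. This recovers $\varphi(t)$ for all rational $t$, and hence the law of the noiseless average. Since $Q$ is separating, that law determines $\mu_Q$. ∎

## C Proof of Lemma 3

Introduce a variable $\zeta_{e,u}$ for each slot $e$ and state $u$, and a vector $w$ with one variable for each coordinate of $\Gamma_Q$. Define

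$$G_k(\zeta,w)=\mathbb E\Big[w^{\Gamma_Q(\omega^k)}\prod_e\zeta_{e,\omega^k_e}\Big].$$

Since $M_{1,j}=L_j$, the indicator $\mathbf 1\{s_j(x)=u\}=\sum_aL_j(x,(u,a))$ is a linear function of $\Gamma_Q$. The agents are independent, so $\mu_Q$ determines $\prod_kG_k$. We factor this product in $\mathbb R[\zeta,w^{\pm1}]$. This ring is a unique factorization domain, and its units are the nonzero scalar multiples of Laurent monomials in $w$.

**Splitting along clusters.** Fix $k$, and consider only arrays of positive probability under $P^k$. They form a product set. The increment of $\Gamma_Q$ caused by changing one slot does not depend on any slot outside its cluster. Thus, for a reference array $\omega^\circ$,

$$\Gamma_Q(\omega)=\Gamma_Q(\omega^\circ)+\sum_I\Gamma_I(\omega_I),$$

where $I$ ranges over the clusters and each $\Gamma_I$ is integer valued. By independence of the slots, $G_k$ is a unit times $\prod_IG_{k,I}$, where

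$$G_{k,I}=\mathbb E\Big[w^{\Gamma_I(\omega_I)}\prod_{e\in I}\zeta_{e,\omega_e}\Big].$$

**Irreducibility.** Suppose $G_{k,I}=FF'$. For each $e\in I$, the polynomial $G_{k,I}$ is homogeneous of degree one in the group $(\zeta_{e,u})_u$. One factor is therefore homogeneous of degree one in that group, and the other does not involve it. This partitions $I$ into sets $J$ and $J'$. Comparing coefficients in $\zeta$ gives

$$\Pr(\omega_I)\,w^{\Gamma_I(\omega_I)}=f(\omega_J)\,f'(\omega_{J'}),$$

where $f$ and $f'$ are the coefficients of $F$ and $F'$. The left side is a unit, so both terms on the right are units.

If $J$ or $J'$ is empty, the corresponding factor is therefore a unit. Otherwise, comparing exponents of $w$ shows that $\Gamma_I$ is a function of $\omega_J$ plus a function of $\omega_{J'}$. Then no slot in $J$ interacts with a slot in $J'$, which contradicts the connectedness of $I$. So $G_{k,I}$ is irreducible.

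**Reading the rows.** Unique factorization recovers all the $G_{k,I}$, with multiplicity and up to units. Setting $w=\mathbf 1$ in one of them gives a nonzero multiple of

$$\prod_{(j,x)\in I}\ \sum_uP^k(u\mid x)\,\zeta_{(j,x),u}.$$

This identifies $I$. It also identifies each row, because the row sums are one. ∎

## D Proof of Lemma 4

Call an array *regular* if, for all $j\le E-1$, $s$ and $a$,

$$V_{j-1}(s_j(y_s))\ge V_{j-1}(s_j(s,a)).$$

For a regular array and $a\ne a_s$, equation (1) gives

$$q_j(y_s)-q_j(s,a)\ge\rho\big(q_{j-1}(y_s)-q_{j-1}(s,a)\big)+\lambda\big(R(y_s)-R(s,a)\big).$$

Since $Q\in\mathcal U$, induction shows that $\pi_j(s)=a_s$ for all $j\le E-1$. Hence row $x$ of $L_j$ is the unit vector at $y_{s_j(x)}$ for every $j\le E$. Regularity does not involve the samples of step $E$.

Construct a *base array* step by step. At step $j$, all rows at $s$ draw the same minimizer of $V_{j-1}$ over $\mathcal N(s)$. This array is regular and has positive probability.

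**Part 1.** In the base array, change slot $(E-1,y_u)$ to another element of $\mathcal N(u)$. The result is regular, because the original sample was a minimizer. Choose $u'\in\mathcal N(s)\setminus\{u\}$. The change alters row $x$ of $M_{2,E-1}=L_EL_{E-1}$ when $s_E(x)=u$, and leaves that row unchanged when $s_E(x)=u'$. The mixed difference is therefore nonzero.

**Part 2.** Let $v'$ be the base sample at $(E-1,y_u)$, and choose $v\in\mathcal N(u)\setminus\{v'\}$. Consider the eight arrays obtained from the base array by the following three choices:

- Keep slot $(E-2,y_v)$, or change it to a fixed other element of $\mathcal N(v)$.
- Set $s_{E-1}(y_u)$ to $v'$ or to $v$.
- Set $s_E(y_u)$ to $v'$ or to $v$.

The first change preserves regularity at step $E-2$. It can only increase $V_{E-2}(v)$, and it leaves the other entries of $V_{E-2}$ unchanged. So $V_{E-2}(v)\ge V_{E-2}(v')$ in all eight arrays, which gives regularity at state $u$ in step $E-1$. At every other state, all rows share their sample in that step. All eight arrays are therefore regular.

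Now $M_{2,E-2}=(L_{E-1}+L_E)L_{E-2}$. The first change alters row $y_u$ of this matrix by a fixed nonzero vector multiplied by

$$\mathbf 1\{s_{E-1}(y_u)=v\}+\mathbf 1\{s_E(y_u)=v\}.$$

Both required mixed differences are nonzero. ∎

## E Proof of Theorem 1

By Lemmas 2 and 3, the observer obtains all clusters and their rows for some $Q\in\mathcal U$. It keeps the clusters that contain a slot of step $E$, and reads the rows of those slots.

**Case $E=1$.** Row $x$ of $L_1$ depends only on slot $(1,x)$, so every cluster is a single slot. The observer thus obtains the multiset $\{P^k(\cdot\mid x)\}_k$ for every $x$.

Conversely, couple a federation with a shuffle by moving each row's samples together with that row. Since $Y(Q,\omega)(x)$ depends only on $s_1(x)$, the averages coincide.

**Case $E\ge3$.** By Lemma 4(1), the step-$E$ slots of all rows at one state lie in one cluster. If $x$ is a row at $s$ and $u\in\mathcal N(s)$, Lemma 4 gives the chain of interactions

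$$(E,x)\sim(E-1,y_u)\sim(E-2,y_v)\sim(E,y_u).$$

So all step-$E$ slots of a component lie in one cluster.

A component is closed under transitions. Hence the rows of $M_{m,i}$ and the entries of $Y$ indexed by a component depend only on that component's slots. Slots in different components therefore never interact, and the observer obtains exactly the components.

Conversely, if two federations have the same components, match equal components and give them the same samples. Their averages then coincide in every round.

**Case $E=2$.** By Lemma 4(1), the step-2 slots of a block $B$ lie in one cluster. For a row $x$ at a state of $B$, row $x$ of $L_2$ and of $L_2L_1$ depends only on slot $(2,x)$ and on the step-1 slots at states of $\mathcal N(B)=\bigcup_{s\in B}\mathcal N(s)$. Each row of $L_1$ depends on a single slot. The sets $\mathcal N(B)$ are disjoint for distinct blocks, so distinct blocks give distinct clusters. The observer thus obtains the blocks.

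For the counterexample, take one action and $\mathcal S=\mathbb Z_3\times\{0,1\}$, viewed as three layers of two states. Fix distinct positive stochastic $2\times2$ matrices $A_0,A_1$. For $b\in\{0,1\}^3$, let $P_b$ move layer $\ell$ to layer $\ell+1$ according to $A_{b_\ell}$. Each $P_b$ is slippery and connected. One federation uses the four strings $b$ of even parity, and the other uses the four of odd parity.

For every $Q$,

$$Y(Q,\omega)(x)=\rho^2Q(x)+\lambda(1+\rho)R(x)+\rho\lambda\gamma V_0(s_1(x))+\lambda\gamma V_1(s_2(x)).$$

Thus $Y$ is a constant plus $\sum_{\ell\in\mathbb Z_3}Z_\ell$, where the vector $Z_\ell$ depends only on the step-2 samples in layer $\ell$ and the step-1 samples in layer $\ell+1$. These three vectors are independent, and the law of $Z_\ell$ depends on $b$ only through $(b_\ell,b_{\ell+1})$. In each federation, this pair takes each of its four values exactly once. The averages therefore have the same law from every $Q$, and so do the transcripts. ∎

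## F Proof of Theorem 2

We use the following inequality (Boucheron et al., 2013, Corollary 3.2). If changing the $i$-th of several independent inputs changes $f$ by at most $c_i$, then

$$\operatorname{Var}f\le\tfrac14\textstyle\sum_ic_i^2. \tag{5}$$

**Bounding the divergence.** Fix $Q$ and a row $x$. Unrolling (1) gives

$$Y(Q,\omega)(x)=\rho^EQ(x)+\lambda\sum_{j=1}^E\rho^{E-j}\big(R(x)+\gamma V_0(s_j(x))\big)+W(\omega),$$

where

$$W(\omega)=\lambda\gamma\sum_{j=1}^E\rho^{E-j}(V_{j-1}-V_0)(s_j(x)).$$

Couple the two federations by moving each row's samples together with that row. The terms other than $W$ involve only row $x$, so their averages over the agents coincide. The noiseless averages therefore differ at $x$ by $\bar W-\bar W'$, where bars denote averages over agents.

Change all the samples of step $i$. The $i$-th term of $W$ changes by at most $2\lambda^2H(i-1)$, and each later term changes by at most $\lambda^2H$. So $W$ changes by at most $2\lambda\tau H$. By (5), each of $\bar W$ and $\bar W'$ has variance at most $E\lambda^2\tau^2H^2/K=\tau^2\sigma_0^2$. Their difference has variance at most $4\tau^2\sigma_0^2$.

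Corresponding rows of agent $k$ in the two federations are within total variation distance $\kappa$. The laws of one full step are therefore within distance $n\kappa$. Replacing these laws one step at a time gives

$$|\mathbb E\bar W-\mathbb E\bar W'|\le E\cdot n\kappa\cdot2\lambda\tau H=2n\kappa\tau\sigma_0\sqrt{KE}.$$

Summing over rows, the noiseless averages satisfy

$$\mathbb E\|\bar Y-\bar Y'\|_2^2\le4n\tau^2\sigma_0^2\,(n^2\kappa^2KE+1).$$

By joint convexity of KL and the formula for shifted Gaussians, the divergence of one round is at most this quantity divided by $2\sigma_0^2$, uniformly in $Q$. The chain rule over $T/E$ rounds gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le2n\tau^2\,(n^2\kappa^2KT+T/E).$$

The claim follows from $\tau^2\kappa^2K=\lambda\eta^2$ and $\tau/E\le\lambda$.

**Bounding the loss of accuracy.** Define a nonnegative vector $Z$, initially zero. Multiply it by $\rho$ at every local step, and replace it by $(Z+\sigma_0\xi^{(z)})_+$ at the end of round $z$. Let $\beta$ be its largest entry during the run.

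Let $D^k$ be agent $k$'s noisy table minus its noiseless table. We claim that $D^k\le Z+\gamma H\beta$ entrywise at all times. A local step preserves this bound, because $1+\gamma H=H$ gives

$$\rho(Z+\gamma H\beta)+\lambda\gamma(\beta+\gamma H\beta)=\rho Z+\gamma H\beta.$$

Averaging also preserves it. The noiseless table lies in $[0,H]^n$, so after noise and clipping the difference is at most

$$(Z+\gamma H\beta+\sigma_0\xi^{(z)})_+\le(Z+\sigma_0\xi^{(z)})_++\gamma H\beta.$$

This proves the claim, and hence $D^k\le H\beta$.

After round $z$, the entry $Z(x)$ is the maximum of zero and the sums $\sigma_0\sum_{l=i}^z\rho^{E(z-l)}\xi^{(l)}(x)$ over $i\le z$. Since $\lambda E\le1$, each sum is a centered Gaussian with variance at most

$$\frac{\sigma_0^2}{1-\rho^E}\le\frac{2\sigma_0^2}{\lambda E}=\frac{2\lambda H^2}K.$$

A union bound over at most $nT^2$ sums gives $\beta\le2H\sqrt{(\lambda/K)\log(2nT^2/\delta)}$ with probability at least $1-\delta/2$. The same argument with $-\xi$ bounds $-D^k$. ∎

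## G Proof of Theorem 3

**Construction.** The states are $o,c,g,b$ and the actions are $1,2$. The reward is $1$ at $g$ and $0$ elsewhere. States $g$ and $b$ are absorbing, and $o$ moves to $c$. For agent $k$, row $(c,a)$ moves to $g$ with probability $(1+\kappa\chi_{k,a})/2$, and to $b$ otherwise. The signs are as follows:

- Federation 0 has $\chi_{k,1}=\chi_{k,2}=(-1)^k$.
- Federation 1 has $\chi_{k,1}=-\chi_{k,2}=(-1)^k$.

These federations are shuffles of each other and have heterogeneity $\kappa$.

Put $\nu=\sqrt{\lambda/K}$ and $N=\lceil1/(\lambda E)\rceil$. Since $\tau\le1/K\le1/2$, the hypotheses give

$$\rho^{E-1}\ge\tfrac12,\quad 1\le\lambda EN\le2,\quad 2NE\le T,\quad N\sigma_0^2\le2H^2\nu^2,\quad\lambda\sqrt{E-1}\le\nu,\quad\tau\kappa=\eta\nu.$$

By (5), each entry of a noiseless average has conditional variance at most $\sigma_0^2/4$.

**Bounding the fluctuations.** Define

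$$d^{(z)}=Q^{(z)}(c,1)-Q^{(z)}(c,2),\qquad e_z=\big(1-\rho^{zE}-Q^{(z)}(g,1)\big)_+,\qquad f_z=\|Q^{(z)}(b,\cdot)\|_2.$$

All three vanish at $z=0$. Within a round, the entries at $g$ and $b$ evolve deterministically and identically for all agents. Under either federation, the following bounds hold.

- The signs sum to zero over the agents. So $X^{(z+1)}(c,1)-X^{(z+1)}(c,2)$ has conditional mean $\rho^Ed^{(z)}$ and conditional variance at most $3\sigma_0^2$. Clipping is nonexpansive, and hence $\mathbb E(d^{(z)})^2\le3z\sigma_0^2$.
- We have $q_j(g,1)\ge\rho q_{j-1}(g,1)+\lambda$, so $q_j(g,1)\ge1-\rho^{zE+j}-e_z$. Thus $e_{z+1}\le|e_z-\sigma_0\xi^{(z+1)}(g,1)|$, and $\mathbb Ee_z^2\le z\sigma_0^2$.
- A local step multiplies $\|q(b,\cdot)\|_2$ by at most $\rho+\sqrt2\lambda\le1+\lambda$. Thus $\mathbb Ef_{z+1}^2\le\exp(2\lambda E)\,\mathbb Ef_z^2+2\sigma_0^2$.

Consequently, $U_z=|d^{(z)}|+e_z+f_z$ satisfies

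$$\|U_z\|_{L^2}\le C_1H\nu\qquad\text{for } z\le2N, \tag{6}$$

where $C_1$ is an absolute constant.

**Bounding the drift.** Condition on $Q^{(z)}=Q$, where $N\le z<2N$. Write $h_j=V_j(g)-V_j(b)$. Then $|h_j|\le H$. Also $h_j\ge\frac12-U_z$, because $\rho^{zE}\le1/2$ and $V_j(b)\le V_0(b)\le f_z$.

For one agent, the difference $d_j=q_j(c,1)-q_j(c,2)$ equals

$$d_j=\rho^jd^{(z)}+\lambda\gamma\sum_{i=1}^j\rho^{j-i}h_{i-1}(B_{i,1}-B_{i,2}),\qquad B_{i,a}=\mathbf 1\{s_i(c,a)=g\}.$$

Let $j\le E-1$. In federation 0, the summands are independent and centered, so

$$\mathbb E|d_j|\le U_z+\lambda H\sqrt j\le U_z+H\nu.$$

In federation 1, each $B_{i,1}-B_{i,2}$ has mean $(-1)^k\kappa$, so

$$\mathbb E|d_j|\ge|\mathbb Ed_j|\ge\lambda\gamma\kappa\,(j/4-jU_z)-U_z\ge\lambda\gamma\kappa j/4-2U_z.$$

Let $m_i(Q)$ be the conditional mean of $X^{(z+1)}(o,1)$ under federation $i$. We have

$$q_E(o,1)=\rho^EQ(o,1)+\frac{\lambda\gamma}2\sum_{j=0}^{E-1}\rho^{E-1-j}\big(q_j(c,1)+q_j(c,2)+|d_j|\big).$$

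Each $q_j(c,a)$ depends only on the samples of its own row. Its mean, averaged over the agents, is therefore the same in both federations. Only the terms $|d_j|$ contribute to $m_1-m_0$. Using $\frac12\le\rho^{E-1-j}\le1$, we obtain

$$m_1(Q)-m_0(Q)\ge\frac{\lambda E\gamma}2\Big(\frac{\gamma\tau\kappa}{16}-3U_z-H\nu\Big). \tag{7}$$

**The test.** Let

$$S=\sum_{z=N}^{2N-1}\big(X^{(z+1)}(o,1)-m_0(Q^{(z)})\big),$$

and choose federation 1 when $S>\gamma^2\eta\nu/64$.

Under federation 0, $S$ is a sum of martingale differences, with $\mathbb ES^2\le\frac54N\sigma_0^2\le3H^2\nu^2$.

Under federation 1, $S$ is a martingale sum obeying the same bound, plus $\sum_z(m_1-m_0)(Q^{(z)})$. By (6), (7) and $1\le\lambda EN\le2$,

$$S\ge\gamma^2\eta\nu/32-S',\qquad\text{where } \|S'\|_{L^2}\le C_2H\nu$$

for an absolute constant $C_2$. Chebyshev's inequality now bounds both error probabilities by $CH^2/(\gamma^4\eta^2)$. ∎
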